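# The Price of Stability in Persistent Contrastive Divergence: Sampling Must Grow Exponentially with Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent contrastive divergence (PCD) fits a Boltzmann machine by alternating Gibbs sweeps with gradient steps. Without projection or regularization, its classical convergence guarantee requires a learning rate $\omega/n$ with a very small constant $\omega$. We determine how much of this restriction is necessary. Let $D$ be the number of parameters, $\Gamma_n$ the sum of the first $n$ learning rates, and $K_n$ the number of sweeps made so far. Under monotone Robbins–Monro schedules, the sampling effort needed for convergence on all fully visible machines is $K_n=\exp(\Theta(D\Gamma_n))$. In particular, with a fixed number of sweeps per step, the critical learning rate is $\Theta(1/(Dn))$. Failure also occurs on typical runs. We give a well-specified machine of bounded treewidth on which PCD, started from zero, diverges with probability tending to one as the machine grows. This holds for any number of chains, polynomially many sweeps per step, and polynomially small learning rates.

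## 1 Introduction

The likelihood gradient of a Boltzmann machine [1] is the difference between the moments of the data and those of the model. PCD [2, 3], also called stochastic maximum likelihood, estimates the model moments from Markov chains that are carried over between updates. The method is usually defended in two ways. A small learning rate should give the chains time to equilibrate. Moreover, each update lowers the weight of the states that the chains occupy, which should push them out of any mode where they linger [4].

The theory is much more conservative. Younes [2] proved convergence for the rate $\omega/(n+1)$ when $\omega$ is below a model-dependent constant, and that rate is reported to be unusable in practice [5]. Stability of recursions driven by controlled Markov chains is described as largely open in [6]. This leaves a basic question: *which learning rates and sampling budgets make PCD stable?*

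**Contribution statement.** We answer this question for fully visible machines, up to a constant in the exponent. There are two contributions.

First, we show that ordinary tuning does not make PCD stable. We construct a machine with $d$ units and treewidth at most $38$, so exact inference takes linear time. Starting from zero, with probability $1-O(d^{-1/5})$, the Kullback–Leibler (KL) error of PCD grows like $d\,\Gamma_n$ forever. The result covers every rate $\omega(n+1)^{-\alpha}$ with $1/2<\alpha<1$ and $1/\mathrm{poly}(d)\le\omega\le1/d$. It allows $\mathrm{poly}(d,n)$ sweeps per step and any number of chains.

Second, we give matching conditions for convergence. If $K_n\ge e^{50D\Gamma_n}$ infinitely often, PCD converges almost surely on every machine with $D$ parameters. If $K_n\le e^{cD\Gamma_n}$ eventually, for a small absolute $c>0$, it diverges on our machine with positive probability from every initialization. Consequently, a monotone Robbins–Monro schedule works for all machines if and only if $\limsup_n(\log K_n)/\Gamma_n=\infty$.

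## 2 Related works

This section covers the closest work on stability. Appendix A discusses other guarantees.

Our convergence theorem follows the idea of Younes [2], which is to compare the growth of the parameters with the loss of ergodicity. Our main new results are the lower bounds.

Younes [7] showed that Markovian stochastic approximation can diverge with positive probability when ergodicity deteriorates. Paper [6] presents a two-state example with a specially chosen kernel. Paper [8] proves instability for queue-based random-access networks, which resemble learning in a hard-core model. Its authors suggest that the stability threshold depends on the network size. For restricted Boltzmann machines, paper [9] reports decreasing likelihood in experiments, and paper [10] studies how growing fields freeze the sampler.

To our knowledge, no earlier work identifies the critical sampling effort, or proves high-probability divergence from zero under polynomially small learning rates.

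## 3 Problem Formulation

Fix a graph on $d$ units with edge set $E$, and put $D=d+|E|$. For $x\in\{\pm1\}^d$, let $\phi(x)\in\{\pm1\}^D$ list all $x_i$ and all $x_ix_j$ with $ij\in E$. The Boltzmann machine is $p_\theta(x)=e^{\langle\theta,\phi(x)\rangle}/Z(\theta)$.

The data have moments $m=\mathbb E\phi$ in the interior of the convex hull of the feature vectors. The loss $L(\theta)=\log Z(\theta)-\langle\theta,m\rangle$ is then strictly convex and has a unique minimizer $\theta^*$ [11]. Moreover,
$$L(\theta)-L(\theta^*)=\mathrm{KL}(p_{\theta^*}\|p_\theta).$$
Our results depend on the data only through $m$, so the data may be taken to come from $p_{\theta^*}$ itself.

A Gibbs update resamples $x_i$ with mean $\tanh F_i$, where $F_i=\theta_i+\sum_j\theta_{ij}x_j$ is the *field* on unit $i$. A *sweep* updates all units in the order of their labels.

> **Algorithm 1: PCD with $M$ chains.** For $n=0,1,\dots$:
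>
> 1. Independently advance each chain $X_n^i$ by $k_n$ sweeps at $\theta_n$, obtaining $X_{n+1}^i$.
> 2. Let $\hat m_n$ be $m$, or the average of $\phi$ over a fresh minibatch.
> 3. Set $\theta_{n+1}=\theta_n+\gamma_n\big(\hat m_n-\frac1M\sum_{i=1}^M\phi(X_{n+1}^i)\big)$.

Define the *training time* and the *sampling effort* by
$$\Gamma_n=\gamma_0+\dots+\gamma_{n-1},\qquad K_n=k_0+\dots+k_n.$$

**Assumption 1.** The schedule is deterministic. The rates $\gamma_n>0$ are nonincreasing, the integers $k_n\ge1$ are nondecreasing, and $\Gamma_n\to\infty$.

This assumption holds throughout. A schedule is *Robbins–Monro* if also $\sum_n\gamma_n^2<\infty$.

**Difficulties of proving a matching lower bound.**

(i) Freezing the sampler is not enough. If a single chain remains at $x$, the mean update decreases $x_iF_i(x)$ for every unit. A permanent trap must allow motion while the learning rule itself raises the surrounding barrier.

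(ii) The barrier must grow at rate $\Omega(D)$ per unit of training time, although each weight moves at rate $O(1)$.

(iii) Almost all chains must enter the trap from $\theta_0=0$. With small steps and many chains, this cannot rely on an unusual fluctuation.

## 4 Construction and Theoretical Analysis

We first construct the machine, then prove divergence, and finally give the matching convergence result. Norms are Euclidean unless indicated. The positive constants $c,C$ may change between occurrences. In the divergence results they are absolute.

### 4.1 The proposed construction

**The graph.** There are three *hubs* $z_1,z_2,z_3$ and $r$ *blocks*. Each block is a clique of $36$ *leaves*, divided into three groups of $12$. In every block, hub $j$ is joined to the $24$ leaves outside group $j$. There are no other edges. Thus
$$d=36r+3,\qquad D=738r+3\le21d.$$
The hubs come first in a sweep, and all blocks use the same internal order.

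For a block state $x$, let $s_1,s_2,s_3$ be the group sums and let $s$ be their total. Put
$$B=\{x:s\in\{14,16\}\}.$$
This set is connected under single flips. On $B$, the leaves adjacent to hub $j$ have sum $s-s_j\ge2$.

**The data.** Draw a configuration from the following mixture.

- With probability $0.949$, the hubs are $\mathbf 1=(1,1,1)$. Each block has $s=14$ or $s=16$ with equal probability. With probability $1-\beta$, its group sums are respectively $(4,4,6)$ or $(4,6,6)$. Otherwise they are respectively $(12,2,0)$ or $(12,2,2)$.
- With probability $0.05$, the hubs are $(-1,1,1)$ and every block has group sums $(12,-12,0)$.
- With probability $0.001$, the whole configuration is uniform.

Then apply one uniform permutation to the indices $1,2,3$ of both hubs and groups, and shuffle the leaves within each group. This law has full support, so its moment vector is interior.

Every leaf has mean $m_h$, every hub–leaf edge has correlation $m_J$, and $\mathbb Es^2=214.51$. The average correlation over pairs of leaves in a block is $m_w$. Here
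$$m_h=\frac{14.235}{36},\qquad m_J=\frac{14.835}{36},\qquad m_w=\frac{178.51}{1260}.$$
As $\beta$ goes from $0$ to $1$, the quantity $\mathbb E\sum_js_j^2$ goes from $88.458$ to $156.786$. Choose $\beta$ so that it equals $36+396m_w\approx92.1$. Pairs within a group then have correlation $m_w$, and hence so do pairs across groups.

**One block with fixed hubs.** Let $\phi_0(z,x)\in\mathbb R^{738}$ list the features involving a given block. Write $\vartheta$ for their parameters and $m^\circ$ for their data moments. Define
$$f(x)=\phi_0(\mathbf 1,x),\qquad \pi_\vartheta(x)\propto e^{\langle\vartheta,f(x)\rangle},\qquad v(\vartheta)=m^\circ-\pi_\vartheta f,$$
where $\pi f$ denotes expectation. The block contributes
$$H_j(\vartheta,x)=\sum_{b\text{ adjacent to }j}J_{jb}x_b$$
to the field on hub $j$, where $J_{jb}$ are the hub–leaf weights.

Let $\mu\in(14.617,14.635)$ solve
$$\frac{14.635-\mu}{12}=\frac{15(\mu-14.617)}{42}.$$
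Let $\nu$ be the exchangeable law on $B$ with $\mathbb E_\nu s=\mu$, and set $u=m^\circ-\nu f$. Since $s^2=30s-224$ on $B$, the bias, hub–leaf and leaf–leaf entries of $u$ are
$$u_h=\frac{14.235-\mu}{36},\qquad u_J=\frac{14.835-\mu}{36}>0,\qquad u_w=\frac{14.617-\mu}{42}<0.$$
The choice of $\mu$ gives $u_h+2u_J=-15u_w$. Therefore
$$\langle u,f(x)\rangle=\text{const}-\frac{|u_w|}{2}(s-15)^2,\qquad H_j(u,x)\ge2u_J\ \text{ for }x\in B. \tag{1}$$

**Discussion on the design.** While the hubs equal $\mathbf 1$, a leaf's bias and its two hub weights act as one field. Learning then asks for $\mathbb Es=14.635$ and $\mathbb Es^2=214.51$. No law has these moments, because $(s-14)(s-16)\ge0$ for even $s$. The weights therefore grow in direction $u$. By (1), this growth confines the block to $B$, where it keeps moving but always supports the hubs.

### 4.2 Theoretical analysis

Let $\bar\vartheta(t)$ solve $\frac{d}{dt}\bar\vartheta=v(\bar\vartheta)$ with $\bar\vartheta(0)=0$.

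**Lemma 1.** *The quantity $R_0=\sup_{t\ge0}\|\bar\vartheta(t)-tu\|$ is finite. Moreover, $\pi_{\bar\vartheta(t)}H_j(\bar\vartheta(t),\cdot)>0$ for every $t>0$ and every hub $j$.*

Thus the blocks support the hubs on average along the entire mean path. We study runs with a horizon $N\le\infty$ that satisfy
$$\theta_0=0,\qquad \gamma_0\le\frac1d,\qquad \sum_{n<N}\gamma_n^2\le e^{c_*d},\qquad K_n\le e^{c_*d(1+\Gamma_n)}\ \ (n<N), \tag{2}$$
where $c_*>0$ is a small constant. The number of chains, their initial states and the batch size are arbitrary.

**Proposition 1.** *There is an absolute $t_0\in(0,1)$ with the following property. Fix $t_*\in(0,t_0)$, and let $c_*$ be small enough and $r$ large enough. Under (2), each chain has probability at most $Cr^{-1/5}$ of drawing $-1$ for a hub in some iteration $n<N$ with $t_*\le\Gamma_n\le t_0$.*

Proposition 1 puts most chains into the trap. To show that they remain there, fix an iteration $a$ with $\Gamma_a\le t_0/2$ and $\gamma_a\le1/r$. Assume that the hub biases in $\theta_n$ have absolute value at most $1+2\Gamma_n$.

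From iteration $a$ on, give each chain a *shadow*. The shadow starts with the same leaves and uses the same parameters and random numbers, but its hubs are held at $\mathbf 1$. A chain is *lost* once it draws $-1$ for a hub in an iteration $n\ge a$. Until then, it agrees with its shadow after each sweep.

Let $\Pi$ be the orthogonal projection onto the span of $\{f(x)-f(x'):x,x'\in B\}$. By (1), $\Pi u=0$. With constants $R,\eta_0$ fixed in Appendix B.2, define
$$\Theta_t=\{\vartheta:\|\vartheta-tu\|\le R+\eta_0t,\ \|\Pi\vartheta\|\le R\}.$$
Let $\vartheta_n^g$ denote the parameters of block $g$. Let $\sigma$ be the first $n\ge a$ at which some block violates
$$\|\vartheta_n^g-\bar\vartheta(\Gamma_n)\|\le\eta(1+\Gamma_n),\qquad \vartheta_n^g\in\Theta_{\Gamma_n}. \tag{3}$$

**Proposition 2.** *There are $\eta\in(0,\eta_0]$ and $c_1>0$ such that the following holds for large $r$. Consider the start of a shadow's sweep in an iteration $n$ with $\Gamma_n\ge t_0$. Let $q$ be the probability that resampling its hubs would produce a $-1$. Then*
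$$\mathbb E\big[q\,1\{n<\sigma\}\big]\le e^{-c_1r\Gamma_n}.$$

**Proposition 3.** *For this $\eta$, there are $\delta,\delta',c_2\in(0,1)$ such that the following holds for large $r$. Suppose $\|\vartheta_a^g-\bar\vartheta(\Gamma_a)\|\le\delta$ for every block. The probability that $\sigma$ is finite, $\sigma\le N$, and at most $\delta'M$ chains are lost before iteration $\sigma$ is at most*
$$e^{-c_2r}\Big(1+\sum_{n<N}\gamma_n^2\Big).$$

Proposition 2 keeps the hubs in place while the blocks follow their mean path. Proposition 3 keeps the blocks on that path while most chains keep their hubs. Combining them with Proposition 1 gives our first theorem.

**Theorem 1 (Typical runs diverge).** *There are absolute constants $c_*,c,C>0$ such that, for all large $r$, every run satisfying (2) on the machine of Section 4.1 obeys*
$$\mathbb P\Big(\mathrm{KL}(p_{\theta^*}\|p_{\theta_n})\ge cd\,\Gamma_n-Cd\ \text{ for all }n\le N\Big)\ge1-Cd^{-1/5}.$$

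For example, fix $p\ge1$ and $\alpha\in[0,1)$, and take
$$\gamma_n=\omega(n+1)^{-\alpha},\qquad d^{-p}\le\omega\le d^{-1},\qquad k_n\le(d(n+1))^p.$$
Since $\Gamma_n\ge\omega n^{1-\alpha}$, we have $\log K_n=O(\log d+\log(1+\Gamma_n))$. For large $d$, condition (2) therefore holds with $N=\infty$ when $\alpha>1/2$. For $\alpha\le1/2$, including constant rates, it holds with $N=\lfloor e^{c_*d}\rfloor$.

For divergence with positive probability, the restrictions on the initialization and the early steps can be removed.

**Theorem 2 (Exponential effort is necessary).** *On the same machine, consider a Robbins–Monro schedule with $K_n\le e^{c_*d\Gamma_n}$ for all large $n$. For every $M$ and every initialization, with positive probability,*
$$\liminf_n\frac{\mathrm{KL}(p_{\theta^*}\|p_{\theta_n})}{\Gamma_n}\ge cd.$$

### 4.3 The matching convergence guarantee

**Theorem 3 (Exponential effort is sufficient).** *Consider any machine with $D$ parameters, any interior $m$, and a Robbins–Monro schedule with $K_n\ge e^{50D\Gamma_n}$ for infinitely many $n$. For every $M$ and every initialization, $\theta_n\to\theta^*$ almost surely.*

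Since $D\le21d$ in our construction, the conditions of Theorems 2 and 3 are complementary up to a constant in the exponent.

**Corollary 1.** *A Robbins–Monro schedule gives almost sure convergence for every machine and every interior $m$ if and only if*
$$\limsup_n\frac{\log K_n}{\Gamma_n}=\infty.$$
*For fixed $k_n$ and $\gamma_n=\omega/(n+1)$, the supremum of the values of $\omega$ that work for all machines with at most $D$ parameters is $\Theta(1/D)$.*

Indeed, an infinite limit superior lets Theorem 3 apply for every $D$. A finite one lets Theorem 2 apply for large $r$. For the second statement, note that $(\log K_n)/\Gamma_n\to1/\omega$.

## 5 Conclusion

In the worst case, stable PCD requires sampling effort exponential in the product of model size and training time. The very small learning rate in the classical analysis is therefore necessary. On a tractable, well-specified machine, divergence is the typical outcome from zero initialization, and adding chains or polynomially many sweeps does not prevent it.

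## A Related works

**Stabilized algorithms.** Convergence can be secured by truncation [12] or by projection onto rapidly mixing models [13]. Paper [14] uses rapidly growing sampling periods in a related scheduling algorithm. Paper [15] analyzes a noisy Langevin version of PCD under dissipativity and regularity assumptions. We study the unmodified Gibbs recursion.

**Hardness from moments.** Recovering parameters from moments is computationally hard on general graphs [16, 17]. Our lower bounds concern one algorithm, but they are unconditional. They hold at bounded treewidth and allow minibatches of actual samples.

## B Proof

### B.1 Notation and two tools

Let $\mathcal F_n$ be the history before iteration $n$. Each parameter changes by at most $2\gamma_n$ in that iteration. From a starting index $a$ with $\gamma_a\le1$, divide the iterations into consecutive *windows*, each of training time between $1$ and $2$.

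The next two claims are versions of the perturbed test function and ODE methods [18].

Consider a binary model $\pi_\vartheta\propto e^{\langle\vartheta,f\rangle}$ with sweep kernel $P_\vartheta$. Let $Q_\vartheta g=P_\vartheta g-\pi_\vartheta g$. Operator norms are taken on bounded functions.

**Claim 1.** *Suppose $\|Q_\vartheta^j\|\le A\rho^j$ for all $j\ge0$ and $\vartheta\in\Theta$, where $\rho<1$. Let $(\vartheta_n,Y_n)$ be adapted, with $\|\vartheta_{n+1}-\vartheta_n\|_\infty\le2\gamma_n$. Suppose that, given $\mathcal F_n$, the law of $Y_{n+1}$ is $P_{\vartheta_n}^{k_n}(Y_n,\cdot)$. Let $\sigma$ be a stopping time with $\vartheta_i\in\Theta$ for $a\le i<\sigma$, and put*
$$\Lambda=1+\sum_{j\ge k_a}j\rho^{j-1}.$$
*For $a\le n\le\sigma$, the sum $\sum_{i=a}^{n-1}\gamma_i(f(Y_{i+1})-\pi_{\vartheta_i}f)$ is a martingale with increments at most $C\Lambda\gamma_i$, plus a remainder of norm at most*
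$$C\Lambda\Big(\gamma_a+\sum_{i=a}^{n-1}\gamma_i^2\Big).$$
*Here $C$ depends only on $f$ and $A$.*

*Proof.* Define
$$\zeta_n(\vartheta,x)=\sum_{i\ge n}\gamma_iQ_\vartheta^{k_n+\dots+k_i}f(x).$$
The exponents are distinct and at least $k_a$, so $\|\zeta_n\|\le C\Lambda\gamma_n$. The map $\vartheta\mapsto Q_\vartheta$ is globally Lipschitz. The identity
$$Q^j-\tilde Q^j=\sum_{l=0}^{j-1}Q^l(Q-\tilde Q)\tilde Q^{j-1-l}$$
then shows that $\zeta_n$ is $C\Lambda\gamma_n$-Lipschitz on $\Theta$.

Since $P_\vartheta Q_\vartheta=Q_\vartheta^2$, the variables
$$\gamma_i(f(Y_{i+1})-\pi_{\vartheta_i}f)+\zeta_{i+1}(\vartheta_i,Y_{i+1})-\zeta_i(\vartheta_i,Y_i)$$
are martingale differences. The remainder is
$$\zeta_a(\vartheta_a,Y_a)-\zeta_n(\vartheta_{n-1},Y_n)+\sum_{i=a+1}^{n-1}\big[\zeta_i(\vartheta_i,Y_i)-\zeta_i(\vartheta_{i-1},Y_i)\big],$$
which obeys the stated bound. ∎

**Claim 2.** *Let $v$ be bounded and Lipschitz, with flow $S_t$. Suppose $y_{n+1}=y_n+\gamma_n(v(y_n)+\xi_n)$ on an initial part of a window starting at $a$. If $\gamma_a\le\delta$ and all partial sums of $\gamma_n\xi_n$ there have norm at most $\delta$, then*
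$$\|y_n-S_{\Gamma_n-\Gamma_a}(y_a)\|\le C\delta.$$

*Proof.* The error $e_n$ satisfies
$$e_n\le\delta+C\sum_{i=a}^{n-1}\gamma_i^2+C\sum_{i=a}^{n-1}\gamma_ie_i.$$
Apply the discrete Grönwall inequality. ∎

In our applications, $v$ is the negative gradient of a convex function, so $S_t$ is nonexpansive.

### B.2 Proof of Lemma 1 and properties of a block

Choose a common leaf bias $\psi^*$ such that $\pi_{\psi^*}(\cdot\mid B)=\nu$. By (1),
$$\|\pi_{tu+\psi^*}f-\nu f\|\le Ce^{-ct}.$$
For $\psi=\bar\vartheta(t)-tu-\psi^*$, we have $\dot\psi=\nu f-\pi_{tu+\psi^*+\psi}f$. The map $\vartheta\mapsto\pi_\vartheta f$ is the gradient of a convex function, so $\langle\psi,\dot\psi\rangle\le Ce^{-ct}\|\psi\|$. Hence $\psi$ is bounded and $R_0<\infty$.

By symmetry, $\bar\vartheta(t)$ has a common bias $h$, a common hub weight $J$, and a common leaf–leaf weight. The mean $y$ of a leaf has the sign of $h+2J$. Moreover,
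$$\tfrac d{dt}(h+2J)=m_h+2m_J-3y,\qquad J-h=(m_J-m_h)t.$$
The derivative is positive whenever $h+2J=0$. Thus $h+2J>0$ and $y>0$ for $t>0$. Since $m_J>m_h$, also $J>0$. The mean of $H_j$ is $24Jy>0$. ∎

**Claim 3.** *There are $\eta_0,\kappa\in(0,1)$ and a configuration $(z^\circ,x^\circ)$ such that the following hold for every $R$, every $t\ge0$, and every $\vartheta\in\Theta_t$.*

*(a) A block sweep from any state ends outside $B$ with probability at most $C_Re^{-\kappa t}$. The same bound holds for $\pi_\vartheta(B^c)$.*

*(b) $H_j(\vartheta,x)\ge\kappa t-C_R$ on $B$, and $H_j(\vartheta,x)\ge-C_R(1+t)$ everywhere.*

*(c) $\langle\vartheta,\phi_0(z^\circ,x^\circ)-m^\circ\rangle\ge\kappa t-C_R$.*

*(d) $\|Q_\vartheta^j\|\le A\rho^j$, where $A$ and $\rho<1$ depend only on $R$.*

*Proof.* Take $\eta_0$ small. By (1), a flip that strictly decreases $|s-15|$ raises $\langle\vartheta,f\rangle$ by at least $\kappa t-C_R$. A flip that preserves $|s-15|$ stays within $B$. It changes $\langle\vartheta,f\rangle$ by at most $C_R$, because $\|\Pi\vartheta\|\le R$.

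Except with probability $C_Re^{-\kappa t}$, a sweep accepts every flip that decreases $|s-15|$ and rejects every flip that increases it. Such a sweep reaches $B$ and stays there. For example, if $s<14$, it sets each visited leaf to $+1$ until $s=14$. Together with invariance of $\pi_\vartheta$, this proves (a).

Each of these decisions has probability bounded below uniformly in $t$. So does either decision on a flip within $B$. Since $B$ is connected, a fixed number of sweeps reaches a fixed state of $B$ with probability bounded below. This proves (d).

Part (b) follows from (1). For (c), let $(z^\circ,x^\circ)$ maximize $\langle u,\phi_0\rangle$. This function is nonconstant and the data have full support, so its maximum exceeds $\langle u,m^\circ\rangle$. Decrease $\eta_0$ and $\kappa$ if necessary. ∎

**Claim 4.** *There is an absolute $R$ such that, for each $\eta\in(0,\eta_0]$, some $\delta>0$ has the following property. Suppose*
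$$\vartheta_{n+1}=\vartheta_n+\gamma_n(v(\vartheta_n)+\xi_n)\qquad(a\le n<a'),$$
*where $\Gamma_a\le1$, $\gamma_a\le\delta$, and $\|\vartheta_a-\bar\vartheta(\Gamma_a)\|\le\delta$. If the partial sums of $\gamma_n\xi_n$ within each window have norm at most $\delta$, then (3) holds for $a\le n\le a'$.*

*Proof.* Claim 2 and nonexpansiveness give
$$\|\vartheta_n-\bar\vartheta(\Gamma_n)\|\le C\delta(1+\Gamma_n). \tag{4}$$
For small $\delta$, this proves the first condition in (3). It also gives $\|\vartheta_n-\Gamma_nu\|\le R_0+1+\eta_0\Gamma_n$. It remains to bound $\Pi\vartheta_n$.

On the range of $\Pi$, define
$$\Phi(\psi)=\log\sum_{x\in B}e^{\langle\psi,f(x)-\nu f\rangle}.$$
Since $\nu$ charges all of $B$, we have $\Phi(\psi)\ge b_0\|\psi\|$ for some $b_0>0$. Convexity then gives
$$\langle\psi,\nabla\Phi(\psi)\rangle\ge\tfrac12b_0\|\psi\|\qquad\text{when }\|\psi\|\ge2\log|B|/b_0.$$
Set
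$$V=\sup\|v\|,\qquad R_1=\max\{R_0+1,\ 2V+2\log|B|/b_0\},\qquad R=R_1+4V+2.$$
By Claim 3(a), there is $T$ such that
$$\|\Pi v(\vartheta)+\nabla\Phi(\Pi\vartheta)\|\le b_0/4\qquad(t\ge T,\ \vartheta\in\Theta_t).$$
Take $\delta$ so small that $C\delta(1+T)\le\min\{1,b_0/4\}$.

We show inductively that $\|\Pi\vartheta_n\|$ is at most $R_1+2V+1$ at window starts and at most $R$ throughout. If it starts a window at or below $R_1$, Claim 2 gives both conclusions. By (4), this covers all windows starting at a time $t\le T$.

Otherwise $t>T$. During the window, the flow from its initial point stays in $\Theta_t$, and its projection has norm at least $R_1-2V$. That norm therefore decreases at rate at least $b_0/4$. By Claim 2, $\|\Pi\vartheta_n\|$ increases by at most $1$ within the window and does not increase over the complete window. ∎

### B.3 Proof of Proposition 1

Fix a small absolute $\varepsilon>0$. Put
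$$t_0=\varepsilon/200,\qquad t_1=\sqrt{\frac{\log r}{50r}}.$$
We consider only iterations with $\Gamma_n\le t_0$. Constants in $O(\varepsilon)$ do not depend on $\varepsilon$.

**Step (i): the parameters grow almost linearly.** A leaf's field involves $38$ parameters, so its magnitude is at most $76\Gamma_n$. In every block feature, the factor updated last is a leaf. Hence each sampled block feature has conditional mean at most $76t_0\le\varepsilon/2$ in absolute value.

For a block coordinate $i$, it follows that $\theta_{n,i}-\Gamma_nm_i$ is a martingale $W_n$ plus a term of magnitude at most $\varepsilon\Gamma_n/2$. The increments of $W_n$ are at most $4\gamma_n$, and $\gamma_n\le1/r$. Thus $\exp(\lambda W_n-8\lambda^2\Gamma_n/r)$ is a supermartingale.

Apply the maximal inequality with $\lambda=\pm\varepsilon r/32$. Except with probability $Cre^{-c\sqrt r}$, all block coordinates satisfy
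$$|\theta_{n,i}-\Gamma_nm_i|\le\varepsilon\Gamma_n\qquad(t_1\le\Gamma_n\le t_0). \tag{5}$$

**Step (ii): the leaves are balanced.** Fix a chain. Call a sweep *balanced* if, at its end, $|\sum_gx_b^g|\le\varepsilon r$ for each of the $36$ positions $b$. By Azuma's inequality, a sweep is unbalanced with probability at most $Ce^{-cr}$. There are at most $e^{2c_*d}$ sweeps under consideration. For small $c_*$, they are all balanced except with probability $Ce^{-cr}$.

**Step (iii): hub transitions.** Consider a sweep at time $t=\Gamma_n\in[t_1,t_0]$. Condition on the past through its hub update, which produced $z$. Suppose (5) holds and the preceding sweep was balanced.

Let $A_j=\sum_bJ_{jb}x_b$ at the end of this sweep. The sum covers all $24r$ neighbors of hub $j$ and uses the weights in $\theta_n$. Because $\gamma_n\le1/r$, the field at the next update of hub $j$ differs from $A_j$ by at most $C$.

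Write $A_j=\bar A_j+Z_j$, where $\bar A_j=\sum_bJ_{jb}\tanh F_b$ and $F_b$ is the field when leaf $b$ is updated. Hoeffding's lemma gives
$$\mathbb Ee^{\lambda Z_j}\le\exp\big(\lambda^2(12m_J^2+O(\varepsilon))rt^2\big). \tag{6}$$
Let $z(b)$ be the sum of the two hubs adjacent to $b$. By (5),
$$\tanh F_b=t\Big(m_h+m_Jz(b)+m_w\sum_{b'\ne b}x_{b'}+O(\varepsilon)\Big),$$
where the sum uses the current values in the same block. If this sweep is also balanced, these sums total $O(\varepsilon r)$ over the neighbors of hub $j$. Therefore
$$\bar A_j=m_Jt^2\sum_b\big(m_h+m_Jz(b)\big)+O(\varepsilon rt^2). \tag{7}$$

Suppose $z=\mathbf 1$. A unit with field $F$ becomes $-1$ with probability at most $e^{-2F}$. Use (6) with $\lambda=-2$, together with (7). Since $48m_J(m_h+m_J)>15.9$, we obtain
$$\mathbb P(\text{this sweep is balanced and the next hubs are not }\mathbf 1)\le Ce^{-15rt^2}. \tag{8}$$

Now let $z$ be arbitrary. Let $\mathbb Q$ be the law obtained by adding $t/2$ to every leaf field in this sweep. The chain rule gives
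$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le36r\cdot\frac{(t/2)^2}{2}=4.5rt^2.$$
Under $\mathbb Q$, Step (ii) and (6) remain valid, and (7) holds with $m_h+1/2$ in place of $m_h$. We have $m_h-2m_J+1/2>0.07$ and $rt^2\ge(\log r)/50$. Thus the event $G=\{\min_jA_j\ge0\}$ has $\mathbb Q(G)\ge0.9$ for large $r$.

The inequality
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(G)\log\frac1{\mathbb P(G)}-\log2$$
gives $\mathbb P(G)\ge ce^{-5rt^2}$. On $G$, all the next hub fields are at least $-C$. Hence
$$\mathbb P(\text{the next hubs are }\mathbf 1)\ge ce^{-5rt^2}. \tag{9}$$

**Step (iv): capture.** Index the sweeps with time at least $t_1$ by $l$. Let $p_l$ be the probability that the hubs in sweep $l$ differ from $\mathbf 1$, that (5) has held so far, and that all earlier sweeps were balanced. Let $w_l$ be the lower bound in (9).

The ratio of the bound in (8) to $w_l$ is at most $\varrho=Ce^{-10rt_1^2}=Cr^{-1/5}$. Therefore
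$$p_{l+1}\le(1-w_l)p_l+\varrho w_l,\qquad p_l\le\varrho+\exp\Big(-\sum_{i<l}w_i\Big).$$
At least $c\sqrt r$ sweeps have time in $[t_1,2t_1]$, and each has $w_l\ge cr^{-2/5}$. So $p_l\le Cr^{-1/5}$ at the first sweep with time at least $t_*$.

By (8), the probability of a later first departure before time $t_0$, outside the exceptional events of Steps (i) and (ii), is at most $Ce^{2c_*d-15rt_*^2}$. This is exponentially small when $c_*$ is small. ∎

### B.4 Proof of Proposition 2

Write $t=\Gamma_n$. For $0\le\lambda\le2$, we have $(1+e^{2F})^{-1}\le e^{-\lambda F}$. Hence
$$q\le e^{2+4t}\sum_{j=1}^3\exp\Big(-\lambda\sum_gH_j(\vartheta_n^g,x^g)\Big).$$
It suffices to bound the expectation of each summand on $\{n<\sigma\}$ by $e^{-crt}$. The prefactors are absorbed for large $r$, since $t\ge t_0$.

**Large times.** Replace $H_j$ by its deterministic lower bounds from Claim 3(b). Condition on the past before the preceding shadow sweep. During that sweep the blocks are independent. By Claim 3(a), each contributes a factor at most
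$$e^{-\lambda(\kappa t-C)}+Ce^{-\kappa t}e^{\lambda C(1+t)}.$$
For a small fixed $\lambda$, this is at most $e^{-\lambda\kappa t/2}$ whenever $t\ge T_1$. The constant $T_1$ does not depend on $\eta$.

**Intermediate times.** For $t\in[t_0,T_1]$, Lemma 1 bounds the stationary mean of $H_j(\bar\vartheta(t),\cdot)$ below by some $3c_0>0$. By compactness, a fixed number $\ell$ of sweeps at $\bar\vartheta(t)$ gives mean at least $2c_0$ from every starting state. For a small fixed $\lambda$, the resulting law satisfies $\mathbb Ee^{-\lambda H_j}\le e^{-\lambda c_0}$.

For large $r$, the preceding $\ell$ sweeps all occur in iterations from $a$ on. On $\{n<\sigma\}$, their block parameters and the current ones are within
$$\eta'=\eta(1+T_1)+C\ell/r$$
of $\bar\vartheta(t)$.

The logarithms of Gibbs update probabilities are Lipschitz in the block parameters. By successive conditioning, the probability of any path of these sweeps, jointly with $\{n<\sigma\}$, is at most $e^{C\ell r\eta'}$ times its probability for independent blocks at $\bar\vartheta(t)$. Replacing the parameter inside $H_j$ costs another factor $e^{Cr\eta'}$.

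The expectation is therefore at most $\exp(-r(\lambda c_0-C\ell\eta'))$. Choose $\eta$ small and $r$ large. ∎

### B.5 Proof of Proposition 3

Take $\delta$ from Claim 4. For each block, write its update as
$$\vartheta_{n+1}=\vartheta_n+\gamma_n(v(\vartheta_n)+\xi_n).$$
The error $\xi_n$ has three parts:

- the minibatch noise;
- the average of $\pi_{\vartheta_n}f-f(Y_{n+1})$ over the shadows;
- the difference between the shadow features and the actual features.

If at most $\delta'M$ chains are lost, the third part contributes at most $C\delta'\le\delta/3$ to any partial sum within a window, for small $\delta'$.

Stop the first two parts at $\sigma$. Apply Claims 1 and 3(d) on a window starting at $n_i$. After averaging over chains, we obtain a martingale with increments at most $C\gamma_n$ and a remainder at most $C\gamma_{n_i}\le\delta/3$. The squared learning rates in the window sum to at most $2\gamma_{n_i}$. By the maximal Azuma inequality, the martingale exceeds $\delta/3$ in norm with probability at most
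$$Ce^{-c/\gamma_{n_i}}\le C\gamma_{n_i}\,re^{-cr}.$$

Each complete window has training time at least $1$. Hence $\gamma_{n_{i+1}}$ is at most the sum of the squared rates in window $i$, and
$$\sum_{i:n_i<N}\gamma_{n_i}\le1+\sum_{n<N}\gamma_n^2.$$
A union bound over windows and blocks gives the stated probability for large $r$. Outside this exceptional event, suppose $\sigma\le N$ is finite and at most $\delta'M$ chains have been lost. Claim 4 then gives (3) at time $\sigma$, a contradiction. ∎

### B.6 Proof of Theorem 1

Fix the constants in the order $t_0,\eta,\delta,\delta'$. Choose a small $t_*\le t_0/4$, and let $a$ be the first iteration with $\Gamma_a\ge t_*$. Both $\vartheta_a^g$ and $\bar\vartheta(\Gamma_a)$ have norm at most $C(t_*+1/r)$. So the initial condition of Proposition 3 holds when $t_*$ is small and $r$ is large. Finally, choose $c_*$ sufficiently small.

Proposition 1 bounds the probability that a chain is lost by time $t_0$. For later times, group the sweeps into unit intervals of training time. By (2) and Proposition 2, the probability that it is first lost later, but before $\min\{\sigma,N\}$, is at most
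$$\sum_{i\ge0}e^{c_*d(2+t_0+i)}e^{-c_1r(t_0+i)}\le Ce^{-cr}.$$
By Markov's inequality, more than $\delta'M$ chains are lost before that time with probability at most $Cr^{-1/5}$. Proposition 3 now shows that (3) holds for all $a\le n\le N$, with probability at least $1-Cr^{-1/5}$.

On this event, keep only one term of $Z(\theta_n)$: the configuration with hubs $z^\circ$ and every block equal to $x^\circ$. Claim 3(c) gives
$$L(\theta_n)\ge r(\kappa\Gamma_n-C)-C(1+\Gamma_n). \tag{10}$$
Since $L(\theta^*)\le L(0)=d\log2$, the result follows. For $n<a$, the claimed lower bound is nonpositive once $C$ is large. ∎

### B.7 Proof of Theorem 2

We first steer the parameters close to zero. Consider the process in which every chain is forced to end iteration $n$ at a maximizer of $\langle\theta_n,\phi(x)\rangle$. Since $m$ is interior, some $b_1>0$ satisfies
$$\mathbb E\big[\|\theta_{n+1}\|^2\mid\mathcal F_n\big]\le\|\theta_n\|^2-2b_1\gamma_n\|\theta_n\|+4D\gamma_n^2.$$
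The last terms are summable. By the almost-supermartingale theorem [19], $\|\theta_n\|$ converges and $\sum_n\gamma_n\|\theta_n\|<\infty$ almost surely. Thus $\theta_n\to0$.

Every outcome of a sweep has positive probability. Hence actual PCD has $\|\theta_a\|\le\delta$ with positive probability for all large $a$. Choose such an $a$ with $\gamma_a\le1/r$ and $\sum_{n\ge a}\gamma_n^2\le1$. Condition on such a history, and restart the training clock there.

Now consider the process in which all hubs are held at $\mathbf 1$. The proofs of Propositions 2 and 3 apply to it, with no lost chains. Therefore $\sigma=\infty$ with probability at least $1/2$.

For small $c_*$, the bound on $K_n$ makes the estimates of Proposition 2 summable over all sweeps. Only finitely many sweeps precede time $t_0$. Thus $\sum q<\infty$ almost surely on $\{\sigma=\infty\}$, where the sum covers all chains and sweeps. Each $q$ is less than $1$, so $\prod(1-q)>0$ there.

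The probability that actual PCD loses no chain and has $\sigma=\infty$ equals
$$\mathbb E_{\text{hubs held}}\Big[1\{\sigma=\infty\}\prod(1-q)\Big]>0.$$
On this event, (10) holds for the restarted clock, which proves the theorem. ∎

### B.8 Proof of Theorem 3

In this proof, constants may depend on the machine, $m$, $\theta_0$, and a fixed $\varepsilon\in(0,1)$.

By convexity, some $b_2>0$ satisfies
$$\langle\nabla L(\theta),\theta-\theta^*\rangle\ge b_2\|\theta-\theta^*\|\qquad\text{when }\|\theta-\theta^*\|\ge\varepsilon.$$
Apply Claim 2 with $v=-\nabla L$, choosing $\delta$ so that its error is at most $\min\{b_2/2,\varepsilon\}$. Suppose a window starts at distance $\Delta$ from $\theta^*$ and satisfies that claim's hypotheses. The distance then stays at most $\Delta+\varepsilon$, and at the end of the window it is at most
$$\max\{\Delta-b_2/2,\ 2\varepsilon\}. \tag{11}$$

**Step (i): return.** Take a large $a$ with $K_a\ge e^{50D\Gamma_a}$. Deterministically,
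$$\|\theta_a-\theta^*\|\le\Delta_a:=\|\theta_0-\theta^*\|+2\sqrt D\,\Gamma_a+2.$$
Let $\Theta$ be the ball of radius $\Delta_a+1$ around $\theta^*$. On this ball, $\|\theta\|_1\le2D\Gamma_a+C$.

Each outcome of a Gibbs update has probability at least $\frac12e^{-2|F_i|}$. A sweep kernel therefore dominates $e^{-4\|\theta\|_1}$ times the uniform law. Claim 1 applies on $\Theta$ with $A=2$ and $1-\rho=ce^{-8D\Gamma_a}$.

Let $a'$ be the end of the next $\lceil2\Delta_a/b_2\rceil$ windows, and put $S=\sum_{a\le n<a'}\gamma_n^2$. Then $S\le C\gamma_a\Gamma_a\le C\Gamma_a^2/a$. Also $S\to0$, because the rates are square-summable.

Stop when the iterates leave $\Theta$. By Claim 1 and Doob's inequality, the expected maximum of the accumulated gradient error on $[a,a']$ is at most $C\Lambda(\sqrt S+S)$. This includes the minibatch noise. Since $K_a\le(a+1)k_a$, one of two cases holds.

- If $a+1\ge e^{33D\Gamma_a}$, use $\Lambda\le1+(1-\rho)^{-2}\le Ce^{16D\Gamma_a}$. Then $\Lambda^2S\le C\Gamma_a^2e^{-D\Gamma_a}$.
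- If $k_a\ge e^{17D\Gamma_a}$, then $y=k_a(1-\rho)\ge(1-\rho)^{-1}$ for large $a$. Summing the series gives $\Lambda\le1+e^{1-y}(y+1)y^2\le C$.

In both cases, the expected error tends to zero along the chosen values of $a$. With probability tending to one, it is at most $\delta/2$, so every window meets the hypotheses of Claim 2. By (11), the iterates then remain in $\Theta$ and satisfy $\|\theta_{a'}-\theta^*\|\le2\varepsilon$.

**Step (ii): retention.** Apply Claim 1 from $a'$ onward, on the ball of radius $3$ around $\theta^*$. Now $\Lambda$ is bounded, and $\sum_{n\ge a'}\gamma_n^2\to0$. With probability tending to one, the accumulated error is therefore at most $\delta/2$ forever. By (11), $\|\theta_n-\theta^*\|\le3\varepsilon$ for all $n\ge a'$.

Letting $a\to\infty$ along the chosen sequence gives $\limsup_n\|\theta_n-\theta^*\|\le3\varepsilon$ almost surely. Since $\varepsilon$ is arbitrary, $\theta_n\to\theta^*$ almost surely. ∎

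## C Limitations

The lower bounds are worst-case and asymptotic, and their constants are not optimized. They use $\pm1$ units, a sparse graph, and a systematic scan that visits the hubs first. Theorem 1 requires $\gamma_0\le1/d$, although Theorem 2 does not. The results do not cover hidden units, weight decay, tempering, or restarted chains. We have not determined the optimal exponent for fully connected machines.
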